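\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\net}{net}
\DeclareMathOperator{\capa}{cap}
\newcommand{\Out}{\mathcal{O}}

\begin{document}

\title{The approximation threshold for optimal input and routing in an initially empty supply network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the choice of inflows and distribution coefficients in an initially empty supply network, described by conservation laws on the processors and ODEs for the queues. The cost adds the size of the queues to the quadratic distance between outflow and demand. No bound is imposed on the variation of the controls.

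Suppose that the marginal cost of unmet demand grows in time at a rate of at most $\kappa\ge1$ times the least unit holding cost. We prove that, on every network, the best control which creates no queue costs at most $(\kappa+1)^2/(4\kappa)$ times the global optimum. This control solves a convex problem, and it is globally optimal when $\kappa=1$.

For integer processing times and piecewise affine rational data, a polynomial-time scheme attains this factor, up to an additive error which vanishes with the mesh. For every $\kappa>1$, no polynomial-time scheme attains a smaller factor unless $\mathrm{P}=\mathrm{NP}$.
\end{abstract}

\section{Introduction}

Continuous models describe a production system by densities and fluxes of parts, see \cite{ADR,DGHP}. One of their main purposes is to make large systems accessible to optimization. It is therefore natural to ask how close to a global optimum an efficient numerical method can be guaranteed to come.

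We consider the model of G\"ottlich, Herty and Klar \cite{GHK1,GHK2}, briefly GHK model. Parts move along processors according to a conservation law, and wait in a queue when they arrive faster than the processor can accept them. A processor with a nonempty queue must work at full rate. Because of this rule, the set of trajectories is not convex.

Optimal controls for the GHK model have been computed by adjoint methods \cite{KHGK}, which are local, and by mixed-integer programming \cite{FGHKM,HFY}, which has no polynomial bound on the running time. For a class of linear costs, the mixed-integer program reduces to a linear one \cite{FGHKM2}. Quadratic tracking of a demand is solved explicitly in \cite{GS} on trees without capacities or queues.

Our starting point is the work of D'Apice, Manzo and Piccoli \cite{DMP1,DMP2}. They control the input of a chain and minimize the time integral of the queues, with weight $\alpha_1$, plus the quadratic distance of the outflow from a Lipschitz demand $\psi$, with weight $\alpha_2$. In \cite{DMP2} a descent method is built on time shifts of the discontinuities of the input, and its limits are shown to be approximately critical.

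Here we take the same cost on an arbitrary, initially empty network, with the inputs and the distribution coefficients as measurable controls. We determine the best global guarantee that a polynomial-time method can offer. It depends on a single number which, for constant weights, is
\[
\kappa=\max\Big\{1,\ \frac{2\alpha_2\sup\psi'}{\alpha_1}\Big\}.
\]
Call a control \emph{just-in-time} if it never creates a queue. Finding the best such control is a convex problem. We show that its cost is at most
\[
\Gamma(\kappa)=\frac{(\kappa+1)^2}{4\kappa}
\]
times the global optimum, whatever the topology, the capacities and the processing times (Theorem \ref{th:main}). Thus the nonconvex problem is equivalent to a convex one for $\kappa=1$, and the loss is at most $12.5\%$ for $\kappa=2$.

For integer processing times and piecewise affine rational data, a quadratic program attains this factor in polynomial time, up to a discretization error (Theorem \ref{th:scheme}). Conversely, for every $\kappa>1$ it is NP-hard to attain any smaller factor, even on acyclic networks with one inlet and one outlet (Theorem \ref{th:hard}). In the worst case, then, no efficient method improves on avoiding queues altogether. If initial parts are allowed, or if the routing is prescribed, it is NP-hard to attain any constant factor, even for constant demands (Proposition \ref{pr:limits}).

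The closest earlier results belong to the theory of flows over time, from which we take time-expanded networks and their cuts \cite{FF}. Fleischer and Skutella \cite{FS} proved that intermediate storage is unnecessary for single-commodity minimum cost flows with time-independent costs. Frascaria and Olver \cite{FO} found optimal flows without waiting for a linear arrival cost which obeys a one-sided growth bound. That bound is the analogue of $\kappa=1$, and dual prices with a one-sided bound on the slope, which we also use, appear in their proof. Gro\ss{} and Skutella \cite{GrS} determined the largest speed-up that storage can give to multi-commodity flows. These works concern neither the tracking of a rate nor queues which are forced to discharge. To our knowledge, both the factor $\Gamma(\kappa)$ and the matching hardness result are new.

The proof of the estimate also rests on time shifts, but on finite shifts of the whole solution. The best just-in-time flow comes with a price for each vertex and time. We scale these prices and take their least majorant that grows no faster than the holding cost. The level sets of the majorant are cuts. Their capacity is bounded by comparing the optimal flow with its own translates, where the shift is allowed to vary from node to node. This eliminates the network and leaves an inequality in the time variable alone.

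The paper is organized as follows. Section \ref{sec:model} introduces the model and the control problem. Section \ref{sec:ten} proves the basic estimate on the time-expanded network, and Section \ref{sec:global} transfers it to the continuous problem. The numerical scheme and its error are treated in Section \ref{sec:conv}. Finally, Section \ref{sec:hard} shows that the factor cannot be improved in polynomial time.

\section{An optimal control problem for supply networks}
\label{sec:model}

\begin{definition}
A supply network is a finite directed graph $(\mathcal V,\mathcal J)$, possibly with cycles and parallel arcs. An arc $j\in\mathcal J$ is a processor leading from a vertex $j^-$ to a vertex $j^+$, with a queue in front of it. It has positive length $L_j$, velocity $v_j$ and maximal rate $\mu_j$, and its processing time is $T_j=L_j/v_j$. The vertices without outgoing processors are the outlets and form the set $\Out$. Each vertex $i$ has an input bound $\bar u_i\ge0$, which is zero at the outlets. A vertex with $\bar u_i>0$ is an inlet.
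\end{definition}

Fix a horizon $T>0$. A \emph{control} $(u,A)$ consists of measurable inputs $u_i(t)\in[0,\bar u_i]$ and measurable distribution coefficients $A_j(t)\ge0$, with $\sum_{j^-=i}A_j=1$ for $i\notin\Out$. If $f_j$ is the flux entering processor $j$, the density of parts solves
\[
\partial_t\rho_j+\partial_x\min\{\mu_j,v_j\rho_j\}=0\quad\text{on }[0,L_j],\qquad v_j\rho_j(0,t)=f_j(t).
\]
Except in Proposition \ref{pr:limits}, we assume:
\begin{itemize}
\item[(H1)] All processors and queues are empty at $t=0$.
\end{itemize}
Since $f_j\le\mu_j$, the processor simply delays the flux by $T_j$. Setting $f_j=0$ for negative times, the arrival rate at vertex $i$ is
\begin{equation}\label{eq:arr}
y_i(t)=u_i(t)+\sum_{j^+=i}f_j(t-T_j).
\end{equation}
The queues obey
\begin{equation}\label{eq:queue}
\dot q_j=A_jy_{j^-}-f_j,\qquad
f_j=\begin{cases}\min\{A_jy_{j^-},\mu_j\}&\text{if }q_j=0,\\ \mu_j&\text{if }q_j>0.\end{cases}
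\end{equation}
The solution is given by $q_j(t)=\max_{0\le s\le t}\int_s^t(A_jy_{j^-}-\mu_j)\,d\tau$, applied on successive intervals of length $\min_jT_j$, see \cite{HFY}.

The cost functional is that of \cite{DMP2}, summed over the outlets:
\begin{equation}\label{eq:J}
J(u,A)=\sum_{j\in\mathcal J}\int_0^T\alpha_1(t)q_j(t)\,dt+\sum_{k\in\Out}\int_0^T\alpha_2(t)\big(y_k(t)-\psi_k(t)\big)^2dt.
\end{equation}
Here $\alpha_2$ and the demands $\psi_k$ are nonnegative and Lipschitz, while $\alpha_1\in L^1(0,T)$ has essential infimum $a>0$. We denote by $J^*$ the infimum of $J$ over all controls.

When the outflow at $k$ equals $z\ge0$, the marginal cost of unmet demand is
\[
p_k(t,z)=2\alpha_2(t)\big(\psi_k(t)-z\big)^+ .
\]
We let $\kappa\ge1$ be a number such that:
\begin{itemize}
\item[(H2)] $p_k(t',z)-p_k(t,z)\le\kappa a\,(t'-t)$ for all $k\in\Out$, $z\ge0$ and $0\le t\le t'\le T$.
\end{itemize}
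Such a number always exists. For constant $\alpha_2$, (H2) reads $2\alpha_2\psi_k'\le\kappa a$, and it does not restrict how fast a demand may fall.

We compare the control problem with two convex ones.

\begin{definition}
A \emph{flow} is a family of measurable functions $0\le u_i\le\bar u_i$ and $0\le f_j\le\mu_j$, vanishing for $t<0$, such that, with $y_i$ given by (\ref{eq:arr}),
\[
Q_i(t)=\int_0^t\Big(y_i-\sum_{j^-=i}f_j\Big)d\tau\ \ge0,\qquad i\notin\Out,\quad t\in[0,T].
\]
Its cost is (\ref{eq:J}) with $\sum_jq_j$ replaced by $\sum_iQ_i$. The flow is \emph{just-in-time} if all $Q_i$ vanish. We denote by $J_{\rm rel}$ the infimum of the cost over all flows, and by $J_0$ the infimum over just-in-time flows.
\end{definition}

Every solution of (\ref{eq:arr})--(\ref{eq:queue}) is a flow with the same cost, since $Q_i=\sum_{j^-=i}q_j$. Every just-in-time flow is the solution for the coefficients $A_j=f_j/y_{j^-}$, chosen arbitrarily where $y_{j^-}=0$. Hence
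\[
J_{\rm rel}\le J^*\le J_0 .
\]
Just-in-time flows form a nonempty, bounded, closed and convex subset of $L^2$, on which the cost is convex and continuous. Thus $J_0$ is attained. The value $J_{\rm rel}$ describes a planner who may also slow down the processors at will.

\section{The time-expanded network}
\label{sec:ten}

Let $h=T/M\le\min_jT_j$ with $M\in\mathbb N$, and set
\[
m_j=\lfloor T_j/h\rfloor,\qquad b=ah,\qquad w^n=\alpha_2(nh),\qquad \psi_k^n=\psi_k(nh).
\]
The time-expanded network has the nodes $(i,n)$, with $i\in\mathcal V$ and $0\le n<M$, and an exterior node $*$. For $n\ge M$ we read $(i,n)$ as $*$. For $0\le n<M$, the arcs of index $n$ are:
\begin{itemize}
\item an arc from $*$ to $(i,n)$ of capacity $\bar u_i$, for each $i\notin\Out$;
\item an arc from $(j^-,n)$ to $(j^+,n+m_j)$ of capacity $\mu_j$, for each $j\in\mathcal J$.
\end{itemize}
We write $\capa(e)$ for the capacity of an arc $e$, and $\capa(X)$ for the total capacity of the arcs entering a set $X$ of nodes from its complement. The letter $k$ always denotes an outlet.

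For a function $F$ on the arcs, let $\net F(\omega)$ be the inflow minus the outflow at the node $\omega$. We call $F$ a \emph{discrete flow} if $0\le F(e)\le\capa(e)$ for all $e$ and
\[
s_i^n=\sum_{l=0}^{n-1}\net F(i,l)\ge0,\qquad i\notin\Out,\quad 0\le n\le M.
\]
Its cost is
\[
E(F)=b\sum_{i\notin\Out}\sum_{n=0}^{M-1}s_i^n+\sum_{k\in\Out}\sum_{n=0}^{M-1}w^n\big(\net F(k,n)-\psi_k^n\big)^2 .
\]
Let $F_0$ minimize $E$ among the discrete flows for which all $s_i^n$ vanish, and put $y_k^n=\net F_0(k,n)\ge0$.

\begin{lemma}\label{le:price}
There is a function $\pi$ on the nodes with $\pi(*)=0$ and
\[
\pi(k,n)=2w^n(\psi_k^n-y_k^n)\ge0,
\]
such that for every arc $e$ from $\omega$ to $\omega'$
\begin{equation}\label{eq:kkt}
\pi(\omega')<\pi(\omega)\ \Rightarrow\ F_0(e)=0,\qquad
\pi(\omega')>\pi(\omega)\ \Rightarrow\ F_0(e)=\capa(e).
\end{equation}
\end{lemma}

\begin{proof}
The flow $F_0$ solves a convex quadratic program with linear constraints. For $i\notin\Out$, let $-\pi(i,n)$ be the Lagrange multiplier of the constraint $\net F(i,n)=0$. The derivative of the Lagrangian with respect to $F(e)$ is $\pi(\omega)-\pi(\omega')$, which gives (\ref{eq:kkt}).

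The inequality $\pi(k,n)\ge0$ is clear if $y_k^n=0$. Otherwise, follow arcs with positive flow backwards from $(k,n)$. The time index decreases until an input arc is met, so we reach $*$. By (\ref{eq:kkt}), $\pi$ does not decrease along the resulting path from $*$ to $(k,n)$.
\end{proof}

\subsection{Time shifts of the optimal flow}

For an integer $r\ge0$ put $(i,n)+r=(i,n+r)$ and $*+r=*$. If an arc $e$ from $\omega$ to $\omega'$ has index $n$ and $n+r<M$, we denote by $e+r$ its copy of index $n+r$. This copy has the same capacity and leads from $\omega+r$ to $\omega'+r$. Define
\[
\beta=\frac{2}{\kappa+1},\qquad \hat\pi(\omega)=\max_{r\ge0}\big(\beta\pi(\omega+r)-br\big),
\]
and notice that
\begin{equation}\label{eq:slope}
\hat\pi(i,n)\le\hat\pi(i,n-1)+b .
\end{equation}
For $\lambda>0$ let $X_\lambda=\{\omega:\hat\pi(\omega)>\lambda\}$, a set which does not contain $*$. To each node we attach the shift
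\[
r_\lambda(\omega)=\min\{r\ge0:\ \beta\pi(\omega+r)>\lambda+br\},
\]
which is finite on $X_\lambda$ and is set to $+\infty$ elsewhere. The next lemma bounds the capacity of $X_\lambda$ in terms of the outflows alone.

\begin{lemma}\label{le:cut}
For every $\lambda>0$,
\[
\capa(X_\lambda)\le\sum_{(k,n)\in X_\lambda}y_k^{\,n+r_\lambda(k,n)} .
\]
\end{lemma}

\begin{proof}
For an arc $e$ from $\omega$ to $\omega'$, write $r=r_\lambda(\omega)$, $r'=r_\lambda(\omega')$ and
\[
\Phi(e)=F_0(e+r')-F_0(e+r),
\]
with the convention $F_0(e+\infty)=0$. If $r$ is finite then $\omega+r\neq*$, so the arc $e+r$ exists. The same holds for $r'$.

If $r=r'$ then $\Phi(e)=0$. If $r<r'$ then
\[
\beta\pi(\omega'+r)\le\lambda+br<\beta\pi(\omega+r),
\]
so $F_0(e+r)=0$ by (\ref{eq:kkt}). If $r'<r$, the same argument gives $F_0(e+r')=\capa(e)$. Thus $\Phi(e)\ge0$ in all cases. Moreover $\Phi(e)=\capa(e)$ when $r'<r=\infty$, that is, when $e$ enters $X_\lambda$. Summing over the arcs and grouping the terms by nodes, we get
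\[
\capa(X_\lambda)\le\sum_{\omega\in X_\lambda}\Big[\sum_{e\text{ into }\omega}F_0\big(e+r_\lambda(\omega)\big)-\sum_{e\text{ out of }\omega}F_0\big(e+r_\lambda(\omega)\big)\Big].
\]
The shift maps the arcs leaving $\omega$ bijectively onto those leaving $\omega+r_\lambda(\omega)$. It maps the arcs entering $\omega$ injectively to those entering $\omega+r_\lambda(\omega)$. Hence the bracket is at most $\net F_0(\omega+r_\lambda(\omega))$, which vanishes except at the outlets.
\end{proof}

\subsection{A lower bound for the discrete cost}

\begin{proposition}\label{pr:discrete}
Assume (H2). Then every discrete flow $F$ satisfies
\[
E(F)\ge\frac{E(F_0)}{\Gamma(\kappa)}-b\sum_{k,n}\psi_k^n .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: reduction to the outlets.} Put $z_k^n=\net F(k,n)\ge0$. The sum of $\net F$ over $X_\lambda$ is at most $\capa(X_\lambda)$. For $i\notin\Out$, a maximal run $(i,n),\dots,(i,n')$ of consecutive nodes of $X_\lambda$ contributes $s_i^{n'+1}-s_i^n\ge-s_i^n$ to this sum. Since $s_i^0=0$, we obtain
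\begin{equation}\label{eq:weak}
\sum_{(k,n)\in X_\lambda}z_k^n\le\capa(X_\lambda)+\sum_{i\notin\Out}\sum_{n=1}^{M-1}s_i^n\,\chi_{\{\hat\pi(i,n-1)\le\lambda<\hat\pi(i,n)\}},
\end{equation}
where $\chi$ is the indicator function. By (\ref{eq:slope}), the integral in $\lambda$ of the last term is at most the first term of $E(F)$.

Let $D_k^n(\lambda)$ be the length of the interval $\{z\ge0:p_k(nh,z)>\lambda\}$. It equals $(\psi_k^n-\lambda/(2w^n))^+$ when $w^n>0$. For $z\ge0$,
\begin{equation}\label{eq:layer}
w^n(z-\psi_k^n)^2\ge\int_z^\infty p_k(nh,\zeta)\,d\zeta=\int_0^\infty\big(D_k^n(\lambda)-z\big)^+d\lambda .
\end{equation}
We integrate (\ref{eq:weak}) over $\lambda>b$ and use (\ref{eq:layer}) and Lemma \ref{le:cut}. This gives
\begin{equation}\label{eq:oned}
E(F)\ge\sum_{k}\sum_n\int_{\{b<\lambda<\hat\pi(k,n)\}}\Big(D_k^n(\lambda)-y_k^{\,n+r_\lambda(k,n)}\Big)d\lambda .
\end{equation}
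From now on we fix an outlet $k$, omit it from the notation, and write $\pi^n=\pi(k,n)$. We split the integrals according to the value of the shift.

\emph{Step 2: zero shift.} The shift vanishes exactly when $\lambda<\beta\pi^n$. Suppose $\pi^n>0$. Then $w^n>0$, and for $0<\lambda<\pi^n$ we have
\[
D^n(\lambda)-y^n=\frac{\pi^n-\lambda}{2w^n}\in[0,\psi^n].
\]
Integrating over $(0,\beta\pi^n)$ and discarding the levels below $b$, we find
\[
\int_{\{b<\lambda<\beta\pi^n\}}\big(D^n(\lambda)-y^n\big)d\lambda\ge(2\beta-\beta^2)\,w^n(\psi^n-y^n)^2-b\psi^n .
\]
This also holds if $\pi^n=0$, since then $w^n(\psi^n-y^n)^2=0$. Now $2\beta-\beta^2=1/\Gamma(\kappa)$. It therefore remains to show that positive shifts make a nonnegative total contribution to (\ref{eq:oned}).

\emph{Step 3: positive shifts.} Where the shift equals $r\ge1$, we pass to the variables
\[
m=n+r,\qquad H=\lambda+br .
\]
We have $0<H<\beta\pi^m$, so $w^m>0$ and $\pi^m-H\ge(\kappa-1)H/2$. By (H2), $D^n(\lambda)\ge D^m(\lambda+\kappa br)$. Therefore
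\begin{equation}\label{eq:ray}
D^n(\lambda)-y^m\ge\frac{\pi^m-H-(\kappa-1)br}{2w^m}\ge\frac{\kappa-1}{4w^m}\,(H-2br).
\end{equation}
Fix $m$ and $H<\beta\pi^m$. By the definition of $r_\lambda$, a value $r\ge1$ occurs in (\ref{eq:oned}) together with $(m,H)$ if and only if
\[
r\le m,\qquad H-br>b,\qquad \beta\pi^{m-l}\le H-bl\quad\text{for }l=1,\dots,r .
\]
These conditions pass from $r$ to every smaller positive integer. Hence the values which occur, if there are any, form a set $\{1,\dots,\bar r\}$ with $H>b(\bar r+1)$, and
\[
\sum_{r=1}^{\bar r}(H-2br)=\bar r\,\big(H-b(\bar r+1)\big)\ge0 .
\]
The coefficient in (\ref{eq:ray}) does not depend on $r$. We conclude by integrating in $H$ and summing over $m$.
\end{proof}

\section{Global estimate for just-in-time controls}
\label{sec:global}

Letting the mesh tend to zero gives our first main result. No arithmetic condition on the processing times is needed.

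\begin{theorem}\label{th:main}
Assume (H1) and (H2). Then, on every supply network,
\[
J_{\rm rel}\le J^*\le J_0\le\Gamma(\kappa)\,J_{\rm rel},\qquad \Gamma(\kappa)=\frac{(\kappa+1)^2}{4\kappa}.
\]
\end{theorem}

\begin{proof}
Only the last inequality needs proof. Fix a flow $(u,f)$, and let $F^h$ assign to the arcs of index $n$ the averages of $u_i$ and $f_j$ over $[nh,(n+1)h]$. Then
\[
hs_i^n=Q_i(nh)+\sum_{j^+=i}\int_{nh-T_j}^{nh-m_jh}f_j\,dt .
\]
The last sum lies between $0$ and $h\sum_j\mu_j$, so $F^h$ is a discrete flow. Its outflows, viewed as step functions, converge to $y_k$ in $L^2$ as $h\to0$. Indeed, cell averages converge in $L^2$ and $m_jh\to T_j$. Hence
\begin{equation}\label{eq:limF}
\lim_{h\to0}hE(F^h)=a\sum_{i\notin\Out}\int_0^TQ_i\,dt+\sum_k\int_0^T\alpha_2(y_k-\psi_k)^2dt,
\end{equation}
which is at most the cost of $(u,f)$.

Next let $(u^h,f^h)$ be the step functions defined by the minimizer $F_0=F_0^h$, and put
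\[
y_i^h(t)=u_i^h(t)+\sum_{j^+=i}f_j^h(t-m_jh).
\]
Along a subsequence, $(u^h,f^h)$ converges weakly in $L^2$ to some $(\tilde u,\tilde f)$ obeying the same bounds. The functions $y_i^h$ converge weakly to the corresponding arrival rates (\ref{eq:arr}). The identities $y_i^h=\sum_{j^-=i}f_j^h$, $i\notin\Out$, pass to the limit, so $(\tilde u,\tilde f)$ is just-in-time. Moreover
\[
hE(F_0^h)=\sum_k\int_0^T\alpha_2(y_k^h-\psi_k)^2dt+O(h).
\]
By weak lower semicontinuity, $J_0\le\liminf hE(F_0^h)$ along the subsequence. Finally, Proposition \ref{pr:discrete} gives
\[
hE(F_0^h)\le\Gamma(\kappa)\Big(hE(F^h)+ahT\sum_k\|\psi_k\|_\infty\Big),
\]
and the claim follows from (\ref{eq:limF}).
\end{proof}

\begin{corollary}\label{co:convex}
Assume (H1), and (H2) with $\kappa=1$. Then every best just-in-time control is a global minimizer of $J$. If also $\alpha_2>0$, all global minimizers have the same outflows.
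\end{corollary}

\begin{proof}
Since $\Gamma(1)=1$, we have $J_{\rm rel}=J^*=J_0$. Every minimizer of $J$ thus minimizes the cost over the convex set of flows. On this set the cost is convex, and strictly so in the outflows when $\alpha_2>0$.
\end{proof}

The following example shows that equality can hold in Theorem \ref{th:main}. It will be used again in Section \ref{sec:hard}.

\begin{example}\label{ex:sharp}
Let $\kappa>1$. Join an inlet with $\bar u=2$ to an outlet by two processors with processing time $1$ and maximal rates $1$ and $2$. Take $T=4$, $\alpha_1=2/\kappa$, $\alpha_2=1$ and $\psi(t)=(t-1)^+$. Parts which enter a processor at time $2+\theta$, for $\theta\in[-2,1]$, then meet the demand $2+\theta$. A just-in-time outflow is at most $2$, and $J_0=1/3$.

Set
\begin{equation}\label{eq:phi}
\eta=\frac{\kappa-1}{\kappa+1},\qquad\varphi(\theta)=\theta-\frac{\theta+\eta}{\kappa}.
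\end{equation}
On $[-\eta,1]$ the function $\varphi$ grows from $-\eta$ to $\eta$. For $\theta<-\eta$, meet the demand through the second processor. For $\theta\ge-\eta$, send $1-\varphi$ to the first processor and $1+\varphi$ to the second. The first then works at full rate, with queue $\eta(\theta+\eta)(1-\theta)/(1+\eta)$, and the unmet demand is $(\theta+\eta)/\kappa$. The cost is
\begin{equation}\label{eq:excost}
\frac2\kappa\cdot\frac{\eta(1+\eta)^2}{6}+\frac{(1+\eta)^3}{3\kappa^2}=\frac{1}{3\Gamma(\kappa)} .
\end{equation}
Together with Theorem \ref{th:main}, this gives $J_0=\Gamma(\kappa)J^*=\Gamma(\kappa)J_{\rm rel}$.
\end{example}

\section{Convergence and error estimates}
\label{sec:conv}

To discuss running times we need finite data. We assume:
\begin{itemize}
\item[(H3)] $T$ and all $T_j$ are integers. Between consecutive integers, $\alpha_1$ is constant and $\alpha_2$, $\psi_k$ are affine. The values of $\alpha_1$, the values of $\alpha_2$ and $\psi_k$ at the integers, and all $\mu_j$, $\bar u_i$ are rational.
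\end{itemize}
An instance lists all these numbers, so its length is at least $T$. Errors are measured against the scale
\[
S=T\,\|\alpha_2\|_\infty\sum_{k\in\Out}\|\psi_k\|_\infty^2 .
\]

Choose a mesh $h$ with $1/h\in\mathbb N$. The \emph{just-in-time scheme} minimizes the cost over the just-in-time flows which are constant on each cell $[nh,(n+1)h)$. It returns the piecewise constant control given by $u_i$ and $A_j=f_j/y_{j^-}$. We denote the cost of this control by $J_h$.

The scheme is a convex quadratic program with rational coefficients and at most $(|\mathcal V|+|\mathcal J|)T/h$ variables. Such programs can be solved exactly in time polynomial in their length \cite{KTK}. Neither $\alpha_1$ nor $\kappa$ enters the computation.

\begin{theorem}\label{th:scheme}
Assume (H1), (H2) and (H3). Then $0\le J_h-J_0\le2Sh$, and hence
\[
J^*\le J_h\le\Gamma(\kappa)\,J^*+2Sh .
\]
If $\min\alpha_2>0$, then also $J_h-J_0\le Sh^2\,\|\alpha_2\|_\infty/\min\alpha_2$.
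\end{theorem}

\begin{proof}
Take a best just-in-time flow, with distribution coefficients $A_j$. We first arrange that $y_k\le\psi_k$. Put $c_k=\min\{1,\psi_k/y_k\}$ at the outlets, with $c_k=1$ where $y_k=0$. Put $c_i(t)=0$ for all vertices when $t>T$, and define backwards in time
\[
c_i(t)=\sum_{j^-=i}A_j(t)\,c_{j^+}(t+T_j)\in[0,1],\qquad i\notin\Out .
\]
Replace $u_i$ by $c_iu_i$ and $f_j(t)$ by $c_{j^+}(t+T_j)f_j(t)$. At each $i\notin\Out$, both arrivals and departures become $c_iy_i$. The new flow is thus just-in-time. Its outflows are $\min\{y_k,\psi_k\}$, so it is still optimal.

Since the $T_j$ are multiples of $h$, averaging this flow over the cells gives a just-in-time flow whose outflows $\bar y_k$ are the cell averages of $y_k$. We have
\[
\alpha_2(\bar y_k-\psi_k)^2-\alpha_2(y_k-\psi_k)^2=2\alpha_2(\bar y_k-\psi_k)(\bar y_k-y_k)-\alpha_2(\bar y_k-y_k)^2 .
\]
By (H3), the Lipschitz constants of $\alpha_2$ and $\psi_k$ are bounded by their maxima. Therefore, on each cell, $\alpha_2(\bar y_k-\psi_k)$ differs from its midpoint value by at most $h\|\alpha_2\|_\infty\|\psi_k\|_\infty$. Since $\bar y_k-y_k$ has zero mean on each cell,
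\[
J_h-J_0\le\sum_k\int_0^T\Big(2h\|\alpha_2\|_\infty\|\psi_k\|_\infty|\bar y_k-y_k|-\alpha_2|\bar y_k-y_k|^2\Big)dt .
\]
The first estimate follows from $|\bar y_k-y_k|\le\|\psi_k\|_\infty$, and the last by maximizing the integrand over $|\bar y_k-y_k|$. The comparison with $J^*$ follows from Theorem \ref{th:main}.
\end{proof}

In particular, for $\kappa=1$ and $\alpha_2>0$, the costs $J_h$ converge to the global minimum with second order.

\begin{remark}
In \cite{DMP1,DMP2} the inputs are required to have total variation at most $C$. The inputs returned by the scheme satisfy this requirement whenever $C\ge T\max_i\bar u_i/h$. In that case Theorem \ref{th:scheme} also holds with $J^*$ replaced by the constrained infimum. We make no claim for smaller $C$.
\end{remark}

\section{Optimality of the scheme}
\label{sec:hard}

Example \ref{ex:sharp} limits only the methods which avoid queues. We now consider all methods.

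\begin{definition}
A factor $\gamma\ge1$ is \emph{achievable} on a class of instances satisfying (H3) if there is an algorithm with the following property. Given an instance and an integer $\nu\ge1$, it returns a piecewise constant control with rational values and switching times such that
\[
J\le\gamma J^*+S/\nu,
\]
in time polynomial in $\nu$ and in the length of the instance.
\end{definition}

We use the following consequence of the PCP theorem \cite{FGLSS,AS,ALMSS}. For every fixed $\delta\in(0,1)$, given a graph and an integer $K$, it is NP-hard to distinguish between the cases:
\begin{description}
\item[a)] the graph has an independent set of $K$ vertices;
\item[b)] every independent set has at most $\delta K$ vertices.
\end{description}

\begin{theorem}\label{th:hard}
Let $\kappa>1$ and assume $\mathrm{P}\ne\mathrm{NP}$. On the instances satisfying (H1), (H2) and (H3), a factor $\gamma$ is achievable if and only if $\gamma\ge\Gamma(\kappa)$. The same holds on the subclass of acyclic networks with one inlet, one outlet, constant weights and at most three processors on each path.
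\end{theorem}

\begin{proof}
Theorem \ref{th:scheme} with $h=1/(2\nu)$ shows that $\Gamma(\kappa)$ is achievable. Suppose that some $\gamma<\Gamma(\kappa)$ is achievable on the subclass. Decreasing $\kappa$ slightly, we may assume that it is rational. Fix $\delta<1/2$, with $1/\delta\in\mathbb N$, so small that
\begin{equation}\label{eq:gap}
\gamma\Big(\frac1{3\Gamma(\kappa)}+\delta\Big)+\delta<\frac{(1-2\delta)^3}{3(1+\delta)} .
\end{equation}
We build a network with one possible queue for each vertex of a given graph. Two queues belonging to adjacent vertices will flood the outlet if they are used together.

\emph{Step 1: the network.} Let the graph have vertices $1,\dots,g$, where $g\ge2$ and $1\le K\le g$. Let $Z_\ell$ be the set of edges at the vertex $\ell$, completed to exactly $g$ elements by new elements which belong to no other set. Number all the elements $1,\dots,N$, so that $N\le g^2$. Two of these sets are disjoint exactly when their vertices are not adjacent. Put
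\[
d=4g^3/\delta,\quad B=Kgd,\quad \sigma_x=x+2Nx^2,\quad W=\sigma_N+B,\quad R=W(Nd+B),\quad\Delta=d+3,
\]
where $x=1,\dots,N$. The $\sigma_x$ form a Sidon set, in a variant of the quadratic construction of \cite{ET}: a nonzero integer has at most one representation as $\sigma_x-\sigma_{x'}$. Indeed, its residue modulo $2N$ determines $x-x'$, and then its value determines $x+x'$.

The vertices of the network are an inlet with $\bar u=1/W$, a hub, the vertices $1,\dots,g$ and an outlet. The processors are:
\begin{itemize}
\item $R+W$ processors from the inlet to the hub, with times $\Delta,2\Delta,\dots,(R+W)\Delta$;
\item a direct processor from the hub to the outlet, with time $\Delta$;
\item for each $\ell$, a \emph{bottleneck} from the hub to $\ell$, with time $\Delta$ and maximal rate $gd$;
\item for each $\ell$ and $x\in Z_\ell$, a processor from $\ell$ to the outlet, with time $\sigma_x\Delta$.
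\end{itemize}
All processors other than the bottlenecks have maximal rate $(R+W)\bar u=Nd+B+1$. The arrival rates at their tails never exceed this value, so queues can form only at the bottlenecks.

Let $T=(R+2W+2)\Delta$, $\alpha_1=2/\kappa$ and $\alpha_2=1$. Write each time as $t=n\Delta+d+1+\theta$ with $\theta\in[-d-1,2)$. We call the integer $n$ the \emph{slot} and $\theta$ the \emph{phase}. Every processor preserves the phase. The $N$ slots $R+1+\sigma_x$ are called large, and the $B$ slots $R+2+\sigma_N,\dots,R+1+W$ are called small. For $\theta\le1$ the demand is
\[
\psi=\begin{cases}\min\{d,\,d+1+\theta\}&\text{in large slots},\\ (1+\theta)^+&\text{in small slots},\\ 0&\text{in the other slots}.\end{cases}
\]
In each slot it falls affinely to zero on $[1,1+\delta]$ and vanishes afterwards. Thus $\psi$ is Lipschitz with $\psi'\le1$, and (H2) holds.

To obtain (H3), multiply all times by $1/\delta$ and $\alpha_1$ by $\delta$. This preserves (H2) and multiplies both $J$ and $S$ by $1/\delta$, so we may keep computing in the original units. The instance has length polynomial in $g$.

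\emph{Step 2: case a).} Let $I$ be an independent set of size $K$. At each phase we may prescribe any arrival rates at the hub in the slots $R,\dots,R+W$, provided their sum is at most $Nd+B=R\bar u$. It suffices to draw each of them in equal parts from the inlet slots $0,\dots,R-1$. Through the direct processor, the hub slots $R,\dots,R+W$ reach all large and small slots.

Let $\eta$ and $\varphi$ be as in (\ref{eq:phi}). For $\theta<-\eta$ the total demand is at most $Nd+B$, and we meet it directly. For $\theta>1$ we send directly $\psi$ to each large slot and $\min\{\psi,1\}$ to each small slot. These phases cost at most $\delta B$.

For $\theta\in[-\eta,1]$, in slot $R$, we feed each bottleneck $\ell\in I$ at the rate $gd(1-\varphi)$. It then works at the rate $gd$, and its queue is $gd$ times that of Example \ref{ex:sharp}, vanishing again at $\theta=1$. We split its output equally at the vertex $\ell$. Since the sets $Z_\ell$, $\ell\in I$, are disjoint, this meets the demand in $Kg$ large slots exactly. We send directly $d$ to each other large slot and $1+\varphi$ to each small slot. The total needed at the hub is
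\[
Kgd(1-\varphi)+(N-Kg)d+B(1+\varphi)=Nd+B,
\]
which is available. These phases cost $B$ times (\ref{eq:excost}). Hence
\begin{equation}\label{eq:yes}
J^*\le B\Big(\frac1{3\Gamma(\kappa)}+\delta\Big).
\end{equation}

\emph{Step 3: case b).} Take any control. For $\theta\in(0,1)$, let $C(\theta)$ be the sum of $(y-\psi)^2$ at phase $\theta$ over all slots, where $y$ is the outflow. Call a pair $(\ell,n)$, with $n\le R+W$, \emph{busy} if bottleneck $\ell$ has a positive queue in slot $n$ at phase $\theta$. By (\ref{eq:queue}), a busy pair delivers the total rate $gd$ to the $g$ slots $n+1+\sigma_x$, $x\in Z_\ell$. All these slots lie within the horizon. For almost every $\theta$ we are in one of three subcases.

\begin{description}
\item[b.1)] Some busy pair has $n\ne R$. By the Sidon property, at most one of its $g$ slots is large. Their total demand is at most $d+2g$, so the outflow exceeds it by at least $d/2$. By the Cauchy--Schwarz inequality, $C(\theta)\ge d^2/(4g)\ge g^2d\ge B$.

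\item[b.2)] Two busy pairs $(\ell,R)$ and $(\ell',R)$ have adjacent vertices. They deliver $2gd$ to at most $2g-1$ large slots. The excess is at least $d$, so $C(\theta)\ge d^2/(2g)\ge B$.

\item[b.3)] Otherwise there are at most $\delta K$ busy pairs. Whatever reaches a large or small slot at phase $\theta$ has entered a processor leaving the hub at phase $\theta$, in a slot $n\le R+W$. The rates entering these processors sum to at most the arrivals at the hub in those slots, plus $gd$ for each busy pair. The arrivals come from the inlet slots $0,\dots,R+W-1$. The total delivered is therefore at most
\[
(R+W)\bar u+\delta Kgd=Nd+B+1+\delta B,
\]
while the total demand is $Nd+B(1+\theta)$. Since $1\le N\le\delta B$, the Cauchy--Schwarz inequality over the $N+B$ slots gives
\[
C(\theta)\ge\frac{B\,\big((\theta-2\delta)^+\big)^2}{1+\delta}.
\]
\end{description}
The last lower bound is less than $B$, so it is valid in all three subcases. Integrating over $(0,1)$, we find that every control satisfies
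\begin{equation}\label{eq:no}
J\ge B\,\frac{(1-2\delta)^3}{3(1+\delta)} .
\end{equation}

\emph{Step 4: conclusion.} Run the algorithm with $\nu=S=Td^2$, which is polynomial in $g$. The additive error is then $1\le\delta B$. The cost of the returned control can be computed exactly in polynomial time. Indeed, each bottleneck is fed by an explicit step function, its queue empties at most once on each step, and there are no other queues. By (\ref{eq:gap}), (\ref{eq:yes}) and (\ref{eq:no}), this cost distinguishes case a) from case b). This contradicts $\mathrm{P}\ne\mathrm{NP}$.
\end{proof}

\subsection{Initial data and prescribed routing}

We have assumed that the network starts empty and that the routing can be chosen. Without either one of these assumptions, no analogue of Theorem \ref{th:scheme} holds on general networks, even for $\kappa=1$.

\begin{proposition}\label{pr:limits}
Assume $\mathrm{P}\ne\mathrm{NP}$. Consider instances satisfying (H3) with constant weights and constant demands. No factor is achievable in either of the following settings:
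\begin{itemize}
\item[i)] (H1) is dropped, and piecewise affine rational initial densities are allowed;
\item[ii)] (H1) holds, the $A_j$ are prescribed rational constants, and there may be several inlets and outlets.
\end{itemize}
\end{proposition}

\begin{proof}
Fix $\gamma\ge1$. For i), take the instances in the proof of Theorem \ref{th:hard} for some $\kappa$ with $\Gamma(\kappa)>\gamma$. Add a vertex without input, and join it to the outlet by a processor with time $T$ and maximal rate $d$. Load this processor so that it discharges $d-\psi(t)$ at time $t$, and replace the demand by the constant $d$. Neither $S$ nor the cost of any control changes.

For ii) we use one-in-three satisfiability. Given clauses of three literals, it is NP-complete to decide whether some assignment makes exactly one literal true in each clause \cite{Sch}. Take an inlet for each literal, two outlets with demands $2$ and $1$ for each variable, and an outlet with demand $2$ for each clause. Join each literal to the two outlets of its variable and to the clauses containing it. Each processor has time $1$ and maximal rate equal to the demand of its outlet. An inlet with $m$ outgoing processors has $\bar u=2m$ and splits its input equally, so it feeds all of them at a common rate $x\in[0,2]$. Let $\alpha_2=1$ and $\alpha_1=T^{-2}$.

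If a valid assignment exists, choose $x=2$ for true literals and $x=0$ for false ones. All demands are met for $t>1$, and one queue per variable grows at unit rate. Hence $J^*\le5|\Out|$.

Conversely, suppose that at some time $t>1$, outside a null set, all outflows differ from the demands by less than $1/5$. Let $x\ge x'$ be the rates of two opposite literals at time $t-1$. By (\ref{eq:queue}),
\[
x+x'>9/5,\qquad\min\{x,1\}+\min\{x',1\}<6/5 .
\]
These inequalities give in turn $x>9/10$, $x'<3/10$ and $x>3/2$. Rounding the rates to $\{0,2\}$ thus defines an assignment and changes each rate by less than $1/2$. The rounded sum in each clause is even and differs from $2$ by less than $17/10$, so it equals $2$.

Therefore, if no valid assignment exists, every control has $J\ge(T-1)/25$. Take an integer $T>26+125\gamma|\Out|$ of polynomial size, and $\nu=S$. As in Step 4 above, the cost of the returned control decides the problem.
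\end{proof}

\end{document}
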